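\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}\newcommand{\bw}{\bm w}
\newcommand{\bx}{\bm x}\newcommand{\by}{\bm y}\newcommand{\bg}{\bm g}
\newcommand{\be}{\bm e}\newcommand{\bI}{\bm I}\newcommand{\bQ}{\bm Q}
\newcommand{\bB}{\bm B}\newcommand{\bE}{\bm E}
\newcommand{\bPhi}{\bm\Phi}\newcommand{\bphi}{\bm\phi}
\newcommand{\bgamma}{\bm\gamma}\newcommand{\bGamma}{\bm\Gamma}
\newcommand{\bet}{\bm\eta}\newcommand{\bzeta}{\bm\zeta}
\newcommand{\hw}{\widehat{\bm w}}\newcommand{\tw}{\widetilde{\bm w}}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathcal W}\newcommand{\TV}{\mathrm{TV}}
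\newcommand{\T}{\mathrm{\scriptscriptstyle T}}

\title{Honest and Adaptive Uncertainty Quantification from\\
Data-Oblivious Sketches in Varying Coefficient Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data-oblivious sketch replaces $N$ responses by $M$ linear combinations whose
weights depend on neither the responses nor the predictors. We determine how
well the error of a fitted varying coefficient model can be assessed from such
a sketch. The coefficients lie in a known H\"older ball of smoothness $\xi$ on
$[0,1]^d$, the locations are well spread, and the errors are Gaussian. The
predictors are bounded, nondegenerate and independent across locations, and
some linear combination of them has mean zero. We take $M\le N$ and
$M\lesssim N^{\kappa}$ for some $\kappa<4\xi/d$. Over all data-oblivious
sketches, the minimax rate for estimating the $L_2$ distance between the
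coefficients and a given fit is then
\[
\frac{\log M}{\sqrt M}+(NM)^{-\xi/(4\xi+d)},
\]
exactly up to constants. This yields a necessary and sufficient condition for
the existence of honest $L_2$ confidence balls that adapt to smoothness. When
$M\lesssim N^{2\xi/(2\xi+d)}$, they exist for every bounded range of smoothness
above $\xi$, with no self-similarity assumption. In contrast, no Gaussian sketch
and no deterministic sketch permits adaptation beyond $\max(2\xi,d/2)$. The
optimal sketch devotes part of its rows to a random multilevel cluster sample.
These rows calibrate the credible balls of any posterior computed from the
remaining locations.
\end{abstract}

\noindent\textbf{Keywords:} Adaptive confidence sets, Credible balls, Loss
estimation, Random compression matrix, Varying coefficient models.

\section{Introduction}\label{sec:intro}

We ask whether an analyst who holds only a sketch of a large data set can
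report the error of a fit both honestly and sharply. The setting is the varying
coefficient model \citep{gelfand}
\begin{equation}\label{eq:model}
y(\bu)=\bx(\bu)^{\T}\bw(\bu)+\epsilon(\bu),\qquad \bu\in\mathcal D=[0,1]^d,
\end{equation}
with $P$ predictors $\bx(\bu)$, unknown coefficient functions $\bw(\bu)$ and
independent $N(0,\sigma^2)$ errors. \citet{gbb} multiply $N$ observations from
this model by an $M\times N$ Gaussian matrix and fit a standard hierarchical
model to the result. For coefficients of smoothness $\xi$ they give the
posterior contraction rate $M^{-\xi/(2\xi+d)}$, which they interpret as a
reduction of the effective sample size from $N$ to $M$. Their purpose is
inference with reliable uncertainty. However, their evidence on coverage is
empirical, as is their choice $M\approx10\sqrt N$.

Coverage meets a well-known obstacle when the smoothness is unknown. Suppose a
confidence ball based on $n$ observations is valid for all functions of
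smoothness $\xi\ge d/4$. Its radius then cannot be of smaller order than
$n^{-2\xi/(4\xi+d)}$, however smooth the truth is. Such balls can therefore
follow the estimation rate only up to smoothness $2\xi$
\citep{li,baraud,cailow,robins,bull}. Bayesian credible sets are subject to the
same limit, and coverage theorems for adaptive posteriors exclude part of the
parameter space through conditions such as self-similarity \citep{svv}. If a
sketch were simply worth $M$ observations, it would inherit this obstacle.

We show that the Gaussian sketch does inherit it, and that a better
data-oblivious sketch can escape it. Our assumptions, stated in
Section~\ref{sec:main}, are well-spread locations, a known H\"older ball, and
$M\lesssim N^\kappa$ for some $\kappa<4\xi/d$. The predictors are bounded,
nondegenerate and independent across locations, and for the lower bounds one
linear combination of them must be centered. We prove that the best accuracy
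with which the $L_2$ error of a fit can be estimated is of exact order
\begin{equation}\label{eq:rho}
\rho=\rho_{N,M}=\frac{\log M}{\sqrt M}+(NM)^{-\xi/(4\xi+d)}.
\end{equation}
The lower bound covers all data-oblivious sketches, dense or sparse, and shows
that the logarithm is necessary. The second term is the classical rate
evaluated at $n=\sqrt{NM}$. So a sketch is worth $M$ observations for fitting
the coefficients, but up to $\sqrt{NM}$ for checking the fit. From
\eqref{eq:rho} we obtain the exact range of smoothness over which honest balls
can attain the rate $M^{-\xi'/(2\xi'+d)}$. For $M\asymp\sqrt N$ and
$\xi\ge d/2$, the range has no upper limit.

Earlier work on inference from sketches mostly treats parametric models. It
includes posterior approximation \citep{geppert}, sampling distributions
\citep{ahfock} and bootstrap error estimates \citep{lopes}. \citet{pilanci}
give lower bounds for estimation from sketched responses. \citet{liu} study
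nonparametric tests based on randomly projected kernel matrices, aiming at the
full-data testing rate. Closest in spirit is the finding that shared randomness
improves testing under communication constraints \citep{acharya,szabo}. There
the data are split among machines and the budget is counted in bits. For
$M=N$ and $\xi>d/4$, \eqref{eq:rho} reduces to the rate known for testing
\citep{ingster} and for estimating the $L_2$ norm \citep{lns}. We know of no
earlier result that optimizes the size of honest confidence sets over
sketching matrices.

Several of our tools are borrowed. Centering a ball at one part of the data and
estimating its radius from another follows \citet{robins}. Measuring many
randomly chosen quantities coarsely and a few precisely is the idea of
precision sampling \citep{andoni}, and our telescoping estimator is a form of
multilevel Monte Carlo \citep{giles}. Clusters of nearby locations are used in
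geostatistical design to estimate covariance parameters \citep{diggle}. The
lower bounds use the second moment method of \citet{ingster}.

Section~\ref{sec:model} describes the sketch and the error estimate.
Section~\ref{sec:theory} states the results on coverage and adaptation, and
Section~\ref{sec:choice} applies them to the choice of $M$.
Section~\ref{sec:summary} closes with the limits of the analysis. Complete
proofs are in the appendices.

\section{Compressed Varying Coefficient Models with Audit Rows}\label{sec:model}

\subsection{Model construction}\label{sec:construction}

We observe \eqref{eq:model} at fixed locations $\bu_1,\dots,\bu_N$ and write
$\by$ for the vector of responses. Static coefficients are absorbed in $\bw$. A
\emph{data-oblivious sketch} is a random matrix $\bPhi$ with $N$ columns and at
most $M$ rows that is independent of the predictors and the errors. Its law may
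depend on the locations, which for gridded data are known before anything is
measured. A sketch is \emph{exchangeable} if its law is invariant under
permutations of the columns. Gaussian sketches, CountSketch and simple random
subsampling are exchangeable. In the lower bounds the analyst is given
$\bPhi\by$, $\bPhi$ and all the predictors. Our procedures need only the
compressed responses and the correspondingly compressed predictors.

We divide the locations into a \emph{training} set and an \emph{audit} set,
both well spread over $\mathcal D$. Up to $M/2$ rows are supported on the
training set and may be used to fit any model, for instance by the Gaussian
sketch and posterior of \citet{gbb}. Let $R$ be a known bound on the components
of $\bw$. A \emph{fit} is a function $\hw:\mathcal D\to[-R,R]^P$ that depends
only on the training data and on randomness independent of everything else.
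Truncation at $\pm R$ never increases the error, so the bound costs nothing.
The remaining rows select single audit observations. They will be used to
estimate $\|\hw-\bw\|_2$.

The basic operation is a local polynomial regression. Fix a degree $q$ and a
dyadic cube $b$ of volume $1/H$, called a \emph{cell}. Write
$\langle\bm f,\bg\rangle_b=H\int_b\bm f^{\T}\bg$, with norm $\|\cdot\|_b$. Let
$\bphi(\bu)$ list a basis of the polynomials of degree at most $q$ that is
orthonormal for this inner product, obtained by rescaling one fixed basis on
$\mathcal D$. Divide $b$ into $G^d$ equal subcubes, and call a set with one
location from each subcube a \emph{block}. By uniform convergence of Riemann
sums, we can fix a power of two $G=G(q,d)$ such that every block satisfies
\begin{equation}\label{eq:block}
G^{-d}\sum_{\bu\in\text{block}}\bphi(\bu)\bphi(\bu)^{\T}\succeq\tfrac12\bI .
\end{equation}
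Given $m$ disjoint blocks, regress their responses on
$\bx(\bu)\otimes\bphi(\bu)$ by least squares. This gives an
$\mathbb R^P$-valued polynomial $\tw$ on $b$, the \emph{local estimate of depth
$m$}. We set $\tw=\bm 0$ if the Gram matrix has an eigenvalue below
$c_0mG^d/4$, where $c_0$ is the constant in Assumption~(B) below.

\subsection{Computation of the error estimate}\label{sec:algorithm}

Put $s=\xi/d$, $L=\log M$ and $q=\lceil\xi\rceil-1$. Let $H$ be the smallest
power of $2^d$ with $H^{-s}\le\rho$, and partition $\mathcal D$ into $H$ cells.
Under our assumptions each cell contains at least $c_1N/H$ disjoint blocks of
audit locations, for a constant $c_1>0$. We fix such blocks and order them.
With constants $A$ and $\Lambda$ chosen in Appendix~\ref{app:upper}, define
\begin{equation}\label{eq:tuning}
\begin{gathered}
m_0=\min\{\lfloor c_1N/(2H)\rfloor,M\},\qquad k_j=2^j\lfloor M/m_0\rfloor,\qquad
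J=\min\{j\ge0:k_{j+1}\rho^2\ge1\},\\
m_j=\lceil AL/(k_j\rho^2)\rceil\quad(1\le j\le J),\qquad
\tau_j=\Lambda k_j\rho^2\quad(j\ge1).
\end{gathered}
\end{equation}
In cell $b$, let $\tw_b'$ and $\tw_b''$ be the local estimates from the first
and second groups of $m_0$ blocks. Let $\tw_{b,j}$ be the local estimate from
the first $m_j$ blocks. For a fit $\hw$, set $F_{J+1}(b)=0$ and
\begin{equation}\label{eq:F}
F_0(b)=\langle\tw_b'-\hw,\tw_b''-\hw\rangle_b,\qquad
F_j(b)=\big(\|\tw_{b,j}-\hw\|_b^2-\tau_j\big)_+\quad(1\le j\le J).
\end{equation}

\begin{algorithm}[h]
\caption{Estimating the error of a fit from audit rows}\label{alg}
For $j=0,\dots,J$, draw cells $b_{j1},\dots,b_{jk_j}$ independently and
uniformly.\\
Keep the observations in the first $2m_0$ blocks of each $b_{0i}$, and in the
first $m_j$ blocks of each $b_{ji}$ with $j\ge1$. These are the audit rows.\\
Given a fit $\hw$, compute
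$\widehat D=\sum_{j=0}^Jk_j^{-1}\sum_{i=1}^{k_j}\{F_j(b_{ji})-F_{j+1}(b_{ji})\}$.\\
Return $\widehat\Delta=\max(\widehat D,0)^{1/2}$.
\end{algorithm}

The first two steps of Algorithm~\ref{alg} use only the locations. Level $0$
examines a few cells in depth and measures error that is small and widespread.
Higher levels examine more cells in less depth and measure error that is large
and localized. The depths decrease with $j$, so $F_{j+1}$ can be computed
wherever $F_j$ can. The algorithm uses at most $C'M$ rows for a constant $C'$
(Appendix~\ref{app:upper}). To meet a budget of $M/2$ rows we run it with
$\lfloor M/(2C')\rfloor$ in place of $M$, which changes $\rho$ by a bounded
factor.

\section{Coverage and adaptation from data sketching}\label{sec:theory}

\subsection{Definitions and Notations}\label{sec:notation}

We write $\|\cdot\|_2$ for the norm of $L_2(\mathcal D;\mathbb R^P)$,
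$|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The
class $\W_\xi$ consists of those $\bw$ whose components have derivatives up to
order $q=\lceil\xi\rceil-1$ bounded by $R$, with the derivatives of order $q$
being $(\xi-q)$-H\"older with constant $R$. Limits are along sequences
$(N,M)$ with $M\to\infty$. Constants $c$ and $C$ may change from line to line.
They depend only on $d,P,\xi,R,\sigma$, on the constants in the assumptions,
and on $\bar\xi$ where it appears. Probabilities $\PP_{\bw}$ refer to the joint
law of the sketch, the predictors and $\bPhi\by$. Total variation distance is
denoted by $\TV$.

Fix $\alpha\in(0,1/2)$. A confidence set $\mathcal C$ is \emph{honest} if
$\inf_{\bw\in\W_\xi}\PP_{\bw}(\bw\in\mathcal C)\ge1-\alpha$ for all large $M$.
It is \emph{adaptive up to $\bar\xi$} if, for each $\xi'\in[\xi,\bar\xi]$, its
$L_2$ diameter is $O_P(\theta_M(\xi'))$ uniformly over
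$\W_\xi\cap\W_{\xi'}$. Here
\[
\theta_M(\xi')=M^{-\xi'/(2\xi'+d)}
\]
is the contraction rate of \citet{gbb}. Under our assumptions no
data-oblivious sketch estimates $\bw$ at a faster rate, even when $\xi'$ is
known (Appendix~\ref{app:adapt}).

Let $\bQ$ be the orthogonal projection onto the row space of $\bPhi$. The
\emph{leverage} of a cell $b$ is $\ell_b=\sum_{n:\bu_n\in b}Q_{nn}$. It is at
most the number of locations in $b$, and $\sum_b\ell_b\le M$ over any partition
into cells.

\subsection{Assumptions, Framework and Main Results}\label{sec:main}

We use the following assumptions, with constants $0<c_0\le C_0<\infty$.
\begin{enumerate}[(A)]
\item Every dyadic cube of volume $V\ge N^{-1}\log^2N$ contains between $c_0NV$
and $C_0NV$ locations.
\item The vectors $\bx(\bu_1),\dots,\bx(\bu_N)$ are independent, and are
independent of the errors. They satisfy $|\bx(\bu_n)|\le C_0$ and
$\E[\bx(\bu_n)\bx(\bu_n)^{\T}]\succeq c_0\bI$.
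\item There is a fixed $\bv\ne\bm 0$ with $\E[\bv^{\T}\bx(\bu_n)]=0$ for all
$n$.
\item $M\le N$, and $M\le C_0N^\kappa$ for some fixed $\kappa<4\xi/d$.
\end{enumerate}
Assumption~(A) holds for regular grids. It also holds, with probability
tending to one, for independent locations with a density bounded above and
below. Splitting the locations evenly within each of the smallest cubes in (A)
gives training and audit sets that both satisfy (A), with $c_0/3$ in place of
$c_0$. Assumption~(C) is needed only for lower bounds. It holds if one
predictor is centered, or if the model has an intercept and another predictor
with constant mean. Assumption~(D) reduces to $M\le N$ when $\xi>d/4$.

The first lemma describes the local estimates.

\begin{lemma}\label{lem:local}
Assume \textup{(B)}. Let $\bw\in\W_{\xi'}$ with $\xi'\le q+1$, and let $\tw$ be
a local estimate of degree $q$ and depth $m$ on a cell $b$ of volume $1/H$.
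Outside an event of probability at most $Ce^{-cm}$, which is determined by the
predictors and on which $\tw=\bm 0$, we have $\tw-\bw=\be+\bzeta$ on $b$. Here
$\be$ is determined by the predictors and $\|\be\|_b\le CH^{-\xi'/d}$. Given the
predictors, $\bzeta$ is a centered Gaussian polynomial whose coefficients in
the basis $\bphi$ have covariance at most $(C/m)\bI$. The constants depend on
$\xi'$ only through $q$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:local}. \end{proof}

The next two lemmas identify perturbations that a sketch cannot detect. Rescale
$\bv$ so that $|\bv^{\T}\bx(\bu_n)|\le1$. Fix a nonzero smooth function
$0\le\psi\le1$ with support inside $(0,1)^d$. Given a partition into $H$ cells,
let $\psi_b$ be the copy of $\psi$ rescaled to $b$, and put
$g_{\bgamma}=\sum_b\gamma_b\psi_b$. There is a constant $c_\psi>0$ such that
\begin{equation}\label{eq:bumps}
\max_b|\gamma_b|\le c_\psi H^{-s}\ \Longrightarrow\ g_{\bgamma}\bv\in\tfrac12\W_\xi,
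\qquad\text{and}\qquad
\|g_{\bgamma}\bv\|_2^2=|\bv|^2\Big(\int\psi^2\Big)\frac1H\sum_b\gamma_b^2 .
\end{equation}
For a fixed $\bw_0$ and a prior $\nu$ on $\bgamma$, write
$\PP_\nu=\int\PP_{\bw_0+g_{\bgamma}\bv}\,\nu(d\bgamma)$.

\begin{lemma}\label{lem:dense}
Assume \textup{(B)} and \textup{(C)}. Let $\mathcal B$ be a nonrandom set of
cells. Under $\nu$, let $\gamma_b=\pm a$ with independent fair signs for
$b\in\mathcal B$, and $\gamma_b=0$ otherwise. Then every data-oblivious sketch
satisfies
\[
\TV(\PP_{\bw_0},\PP_\nu)\le Ca^2\Big(M+\E\sum_{b\in\mathcal B}\ell_b^2\Big)^{1/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:sparse}
Assume \textup{(B)} and \textup{(C)}, and fix $\varepsilon\in(0,1)$. For large
$M$ there are a partition into $H$ cells and a finitely supported prior $\nu$
with the following properties. On the support of $\nu$ we have
$\max_b|\gamma_b|\le c_\psi H^{-s}$ and
$\|g_{\bgamma}\bv\|_2^2\ge c\,\varepsilon\log^2M/M$. Uniformly over
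data-oblivious sketches,
$\TV(\PP_{\bw_0},\PP_\nu)\le6\varepsilon/\sigma^2+o(1)$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:mixtures} for both lemmas. \end{proof}

Lemma~\ref{lem:dense} explains why the choice of sketch matters. The difficulty
of estimation depends on $\sum_b\ell_b$, which is at most $M$ for every sketch.
The difficulty of detecting error depends on $\sum_b\ell_b^2$. The Gaussian
sketch spreads leverage evenly and makes this sum small, whereas a sample of
entire cells makes it large. Our first theorem shows that the gain can be
realized for every function in the class.

\begin{theorem}\label{thm:upper}
Assume \textup{(A)}, \textup{(B)} and \textup{(D)}. There is a constant $C_*$
such that, for all large $M$, Algorithm~\ref{alg} with at most $M/2$ audit rows
satisfies
\begin{equation}\label{eq:upper}
\E_{\bw}\Big[\big(\widehat\Delta-\|\hw-\bw\|_2\big)^2\,\Big|\,\hw\Big]\le C_*^2\rho^2
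\end{equation}
for every fit $\hw$ and every $\bw\in\W_\xi$. In particular, the ball with
center $\hw$ and radius $\widehat r=\widehat\Delta+C_*\rho/\sqrt\alpha$ is
honest, and $\widehat r=\|\hw-\bw\|_2+O_P(\rho)$ uniformly over $\W_\xi$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:upper} and has three main parts. First, the
sum defining $\widehat D$ telescopes. Its mean given the data is the average of
$F_0$ over all cells, which is nearly unbiased for $\|\hw-\bw\|_2^2$. Second,
in the absence of noise the summand at level $j$ lies between $0$ and
$\tau_{j+1}\asymp k_j\rho^2$. The sampling variance is therefore of order
$\rho^2\|\hw-\bw\|_2^2$, however unevenly the error is distributed. Third, the
thresholds in \eqref{eq:F} remove the noise of shallow estimates in cells where
the error is small.
\end{proof}

No smoothness is required of $\hw$, and the true error enters $\widehat r$ with
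constant one. When that error is of larger order than $\rho$, the radius is
asymptotically equivalent to the smallest radius that would cover the truth.
The next theorem shows that $\rho$ cannot be improved.

\begin{theorem}\label{thm:lower}
Assume \textup{(A)--(D)} and fix $\beta\in(0,1)$. There is $c_\beta>0$ such
that the following hold for all large $M$, every data-oblivious sketch and
every $\bw_0\in\frac12\W_\xi$.
\begin{enumerate}[(i)]
\item Every estimator $\widetilde\Delta$ satisfies
$\sup_{\bw\in\W_\xi}\E_{\bw}(\widetilde\Delta-\|\bw-\bw_0\|_2)^2\ge c\rho^2$.
\item Every set $\mathcal C$ with coverage at least $1-\alpha$ on $\W_\xi$
satisfies
$\PP_{\bw_0}(\operatorname{diam}\mathcal C\ge c_\beta\rho)\ge1-2\alpha-\beta$.
\end{enumerate}
If the sketch is exchangeable or deterministic, both statements also hold with
$\rho$ replaced by
\[
\rho^\circ=M^{-\max\{2\xi/(4\xi+d),\,1/4\}}.
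\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

Together, the two theorems settle the question of adaptation.

\begin{theorem}\label{thm:adapt}
Assume \textup{(A)--(D)} and fix $\bar\xi>\xi$. There exist a data-oblivious
sketch with at most $M$ rows and an honest confidence ball adaptive up to
$\bar\xi$ if and only if
\begin{equation}\label{eq:iff}
(NM)^{-\xi/(4\xi+d)}\lesssim M^{-\bar\xi/(2\bar\xi+d)}.
\end{equation}
If $\bar\xi>\max(2\xi,d/2)$, then no exchangeable or deterministic sketch admits
an honest confidence set adaptive up to $\bar\xi$, whatever the value of $N$
allowed by \textup{(D)}.
\end{theorem}
\begin{proof} See Appendix~\ref{app:adapt}. \end{proof}

Thus a sketch that passes the classical limit must be random and must also use
the locations. Its audit rows can be attached to any Bayesian analysis of the
training rows, with no change to the model or the sampler.

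\begin{corollary}\label{cor:bayes}
Assume \textup{(A)}, \textup{(B)} and \textup{(D)}, and let $\Pi$ be any
posterior computed from the training data. Consider the $L_2$ balls of
posterior mass at least $1-\alpha$ whose centers take values in $[-R,R]^P$.
Choose one, with center $\hw$ and radius $r_0$, such that $r_0$ is within $1/M$
of the infimum. The ball with center $\hw$ and radius $\max(r_0,\widehat r)$
has posterior mass at least $1-\alpha$ and is honest. If $\Pi$ contracts at
rate $\varepsilon_M$ at $\bw\in\W_\xi$, its radius is
$O_P(\varepsilon_M+\rho)$.
\end{corollary}
\begin{proof} See Appendix~\ref{app:adapt}. \end{proof}

\section{Choice of the dimension of the compression matrix}\label{sec:choice}

Assume (A)--(D) and let $M\asymp N^\kappa$ with $0<\kappa\le1$. Solving
\eqref{eq:iff} for $\bar\xi$ gives two cases. If $\kappa\le2\xi/(2\xi+d)$,
honest adaptation is possible up to every finite $\bar\xi$. Otherwise it is
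possible exactly when
\[
\bar\xi\le\frac{(1+\kappa)\,\xi d}{\kappa d-2(1-\kappa)\xi}.
\]
The right side equals the classical limit $2\xi$ at $\kappa=1$, and it diverges
as $\kappa$ decreases to $2\xi/(2\xi+d)$. There is no conflict with the theory
for uncompressed data. A smaller sketch has a slower estimation rate, and its
error is correspondingly easier to measure from the $N$ observations available
to it.

The choice $M\approx10\sqrt N$ of \citet{gbb} corresponds to $\kappa=1/2$. In
the plane it gives the following largest values of $\bar\xi$.
\begin{center}
\begin{tabular}{lcc}
\hline
Assumed smoothness & Gaussian sketch & Best data-oblivious sketch\\
\hline
$\xi=1/2$ & at most $1$ & $3$\\
$\xi=3/4$ & at most $3/2$ & $9$\\
$\xi\ge1$ & at most $2\xi$ & no limit\\
\hline
\end{tabular}
\end{center}
For Lipschitz surfaces, $\sqrt N$ is therefore the largest power of $N$ at
which honest balls can adapt to every finite level of smoothness.

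Coverage is often reported as an average over locations, and our balls control
a quantity of this kind too. If $\|\hw-\bw\|_2\le\widehat r$, Chebyshev's
inequality gives $|\hw(\bu)-\bw(\bu)|\le\widehat r/\sqrt\beta$ on all but a
fraction $\beta$ of the domain.

\section{Summary}\label{sec:summary}

Under Assumptions (A)--(D), we have found the exact rate at which the $L_2$
error of a varying coefficient fit can be estimated from a data-oblivious
sketch. We have also found the exact range of honest adaptation. Gaussian
sketching is polynomially suboptimal for the first task, and a random
multilevel cluster sample is rate optimal for both.

The guarantees average over the draw of the sketch, as
Theorem~\ref{thm:lower} shows they must in order to improve on $\rho^\circ$.
The radius uses $\xi$, $R$, a bound on $\sigma$ and the constants in (A) and
(B). We have not optimized its constant or studied it numerically. The lower
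bounds do not cover sketches that depend on the predictors or responses, or
models that fail (C), such as one with only an intercept. Spatially dependent
predictors and simultaneous confidence bands are not treated.

\appendix

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

Let $\bm Z$ be the design matrix, with $mG^d$ rows
$(\bx(\bu)\otimes\bphi(\bu))^{\T}$. The rows are independent and bounded. By
(B) and \eqref{eq:block}, $\E\bm Z^{\T}\bm Z\succeq(c_0mG^d/2)\bI$.

We use the matrix Chernoff bound \citep[Theorem~1.1]{tropp} in the following
form. Consider a sum of independent positive semidefinite $r\times r$ matrices
of norm at most $K$, whose mean has least eigenvalue $\mu$. The least
eigenvalue of the sum is at most $\mu/2$ with probability at most
$re^{-\mu/(8K)}$. Hence $\bm Z^{\T}\bm Z\succeq(c_0mG^d/4)\bI$ except with
probability $Ce^{-cm}$.

Work on this event. Let $\bm p$ be the Taylor polynomial of $\bw$ of degree
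$\lceil\xi'\rceil-1\le q$ at the center of $b$, so that
$\sup_b|\bw-\bm p|\le CH^{-\xi'/d}$. The coefficient vector of $\tw-\bm p$ is
$(\bm Z^{\T}\bm Z)^{-1}\bm Z^{\T}(\bm r+\bm\epsilon)$, where $\bm r$ has entries
$\bx(\bu)^{\T}(\bw-\bm p)(\bu)$ and $\bm\epsilon$ holds the errors. The matrix
$(\bm Z^{\T}\bm Z)^{-1}\bm Z^{\T}$ has norm at most $Cm^{-1/2}$, and
$|\bm r|\le Cm^{1/2}H^{-\xi'/d}$. Let $\bzeta$ be the polynomial contributed by
$\bm\epsilon$, and let $\be=\tw-\bw-\bzeta$. Both claims follow because $\bphi$
is orthonormal. \qed

\section{Proofs of Lemmas~\ref{lem:dense} and \ref{lem:sparse}}\label{app:mixtures}

The law of $\bPhi$ and the predictors does not depend on $\bw$. Each total
variation distance is therefore the expectation of the corresponding distance
given $\bPhi$ and the predictors. Under this conditioning, observing
$\bPhi\by$ is equivalent to observing the Gaussian vector $\bQ\by$. Put
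$t_n=\bv^{\T}\bx(\bu_n)$ and
\[
\Gamma_{bb'}=\sum_{n,n'}Q_{nn'}\,t_nt_{n'}\,\psi_b(\bu_n)\psi_{b'}(\bu_{n'}).
\]
The conditional chi-square divergence of $\PP_\nu$ from $\PP_{\bw_0}$ satisfies
\begin{equation}\label{eq:chi}
1+\chi^2=\iint\exp(\bgamma^{\T}\bGamma\bgamma'/\sigma^2)\,\nu(d\bgamma)\nu(d\bgamma'),
\end{equation}
and the conditional total variation distance is at most $\frac12\sqrt{\chi^2}$.

Write $\bGamma=\operatorname{diag}(D_b)+\bE$, where $D_b$ collects the terms
with $n=n'$ and $\bE$ those with $n\ne n'$. Then $0\le D_b\le\ell_b$. The $t_n$
are independent, centered, bounded by one and independent of $\bQ$. Hence
products $t_nt_{n'}$ over distinct unordered pairs are uncorrelated, and
\begin{equation}\label{eq:offdiag}
\E\big[\|\bE\|_F^2\mid\bPhi\big]\le2\|\bQ\|_F^2\le2M .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
Let $\bB$ be the submatrix of $a^2\bGamma/\sigma^2$ indexed by $\mathcal B$. By
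\eqref{eq:chi}, $1+\chi^2$ is the mean of $\exp(\bm\omega^{\T}\bB\bm\omega')$
over two independent sign vectors. Since $\cosh z\le e^{z^2/2}$, this mean does
not decrease when the sign vectors are replaced, one at a time, by standard
Gaussian vectors. If $\|\bB\|_F^2\le1/2$, it follows that
\[
1+\chi^2\le\det(\bI-\bB^{\T}\bB)^{-1/2}\le\exp(\|\bB\|_F^2)\le1+2\|\bB\|_F^2 .
\]
If instead $\|\bB\|_F^2>1/2$, then $\sqrt2\|\bB\|_F>1$. In both cases the
conditional distance is at most $\sqrt2\|\bB\|_F$. Finally,
\eqref{eq:offdiag} gives
$\E\|\bB\|_F^2\le a^4\sigma^{-4}(2\E\sum_{b\in\mathcal B}\ell_b^2+4M)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
\emph{Step 1: the prior.} Let $H$ be the largest power of $2^d$ with
$H\le M^{1/(4s+4)}$, and put $L_0=\lfloor\frac14\log_2H\rfloor\asymp\log M$.
For $L_0<j\le2L_0$, define
\[
p_j=2^{-j}\in[H^{-1/2},2^{-L_0}],\qquad a_j^2=\frac{\varepsilon L_0^2}{Mp_j}.
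\]
Under $\nu_j$, the $\gamma_b$ are independent and equal $a_j$ with probability
$p_j$, and zero otherwise. Let $\bar\nu$ be the average of the $L_0$ priors
$\nu_j$.

Since $H^{2s+1/2}\le M^{1/2}$, we have
$a_j^2\le L_0^2H^{1/2}/M=o(H^{-2s})$. Since $Hp_j\ge H^{1/2}$, Chebyshev's
inequality shows that
$H^{-1}\sum_b\gamma_b^2\ge\frac12p_ja_j^2=\varepsilon L_0^2/(2M)$ with
$\bar\nu$-probability $1-o(1)$. Let $\nu$ be $\bar\nu$ conditioned on this
event. By \eqref{eq:bumps}, $\nu$ has the required support, and it remains to
bound $\TV(\PP_{\bw_0},\PP_{\bar\nu})$. Condition on $\bPhi$ and the
predictors.

\emph{Step 2: heavy cells.} Call $b$ \emph{heavy at level $j$} if
$a_j^2\ell_b/\sigma^2>\frac12\log(1/p_j)$. Let $\nu_j'$ be obtained from
$\nu_j$ by setting $\gamma_b=0$ on these cells. Then
$\TV(\nu_j,\nu_j')\le p_j\,\#\{b\text{ heavy at level }j\}$.

Because $\frac12\log(1/p_j)\ge L_0/3$, a cell can be heavy at level $j$ only if
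$p_j<3\varepsilon L_0\ell_b/(\sigma^2M)$. The $p_j$ form a geometric sequence
with ratio $1/2$, so those that satisfy this inequality sum to at most twice
its right side. Therefore
\[
\frac1{L_0}\sum_j\TV(\nu_j,\nu_j')
\le\frac1{L_0}\sum_b\frac{6\varepsilon L_0\ell_b}{\sigma^2M}
\le\frac{6\varepsilon}{\sigma^2}.
\]

\emph{Step 3: the other cells.} Fix $j$ and put
$\lambda_b=a_j^2D_b/\sigma^2$. If $b$ is not heavy, then
$e^{\lambda_b}\le p_j^{-1/2}$. For independent draws $\bgamma,\bgamma'$ from
$\nu_j'$, this gives
\[
\E\exp(D_b\gamma_b\gamma_b'/\sigma^2)=1+p_j^2(e^{\lambda_b}-1)
\le\exp(p_j^{3/2}\lambda_b).
\]
Moreover,
$\sum_bp_j^{3/2}\lambda_b\le p_j^{3/2}a_j^2M/\sigma^2\le L_0^22^{-L_0/2}/\sigma^2$.
Since $H\le M^{1/4}$, we also have
\[
|\bgamma^{\T}\bE\bgamma'|\le Ha_j^2\|\bE\|_F\le L_0^2M^{-5/8}\|\bE\|_F .
\]
By \eqref{eq:chi}, the divergence for $\nu_j'$ satisfies
\[
\log(1+\chi^2)\le\sigma^{-2}L_0^2\big(2^{-L_0/2}+M^{-5/8}\|\bE\|_F\big).
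\]
The right side does not depend on $j$. By \eqref{eq:offdiag}, its expectation
tends to zero uniformly over sketches. The conditional distances between
$\PP_{\bw_0}$ and $\PP_{\nu_j'}$ are at most one, so their expectations tend to
zero uniformly as well. Step~2, the triangle inequality and convexity of total
variation complete the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We analyze Algorithm~\ref{alg} with the parameters \eqref{eq:tuning} and show
that it uses $O(M)$ rows. The rescaling of $M$ described in
Section~\ref{sec:algorithm} then gives the theorem. The constant $A\ge1$ is
chosen first, then $\Lambda$, and $M$ is taken large.

\emph{Step 1: the parameters.} By \eqref{eq:rho} and the choice of $H$,
\begin{equation}\label{eq:basic}
\rho^2\ge L^2/M,\qquad \rho^{4+1/s}\ge(NM)^{-1},\qquad
H\le2^d\rho^{-1/s}\le2^d(NM)^{1/(4s+1)}.
\end{equation}
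By (D), $N/H\ge cN^{(4s-\kappa)/(4s+1)}$, a positive power of $N$. So (A)
applies to the subcubes of each cell and supplies $c_1N/H$ disjoint blocks. It
also follows that $m_0\ge AL$.

We have $M/(2m_0)\le k_0\le M/m_0$ and $1/m_0\le CH/N+1/M$. With
\eqref{eq:basic} and $M\le N$, this gives
\begin{equation}\label{eq:level0}
k_0\le CH,\qquad \frac1{k_0m_0}\le2\rho^2,\qquad
\frac1{k_0m_0^2}\le\frac2{Mm_0}\le C\Big(\frac H{NM}+\frac1{M^2}\Big)\le C\rho^4 .
\end{equation}
For $1\le j\le J$ we have $k_j\rho^2<1$. Hence $J\le\log_2M\le2L$ and
\begin{equation}\label{eq:levelj}
m_j\ge AL,\qquad AL/\rho^2\le k_jm_j\le2AL/\rho^2 .
\end{equation}
In particular, $m_j\le2AM/(Lk_j)\le2Am_0/L\le m_0$. So all the required blocks
exist, and the depths are nonincreasing. The number of rows is at most
\[
G^d\big(2k_0m_0+2JAL/\rho^2\big)\le G^d(2+4A)M .
\]

\emph{Step 2: local errors.} Let $\bet=\tw-\bw$ be the error of a local
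estimate of depth $m\ge AL$ on a cell $b$. Choose $A$ so that the exceptional
event in Lemma~\ref{lem:local} has probability at most $M^{-10}/2$. On that
event $\|\bet\|_b\le C$. Recall that $H^{-s}\le\rho$ and $\rho^2\ge1/M$, and
that $\bzeta$ lies in a space of fixed dimension. Lemma~\ref{lem:local} and
Gaussian moment and tail bounds give
\begin{equation}\label{eq:moments}
\begin{gathered}
\|\E\bet\|_b\le C\rho,\qquad
\E\|\bet\|_b^{2r}\le C(\rho^2+1/m)^r\quad(1\le r\le4),\\
\PP\{\|\bet\|_b^2>C(\rho^2+L/m)\}\le M^{-10}.
\end{gathered}
\end{equation}
Write $\bet_j$ for the error of $\tw_{b,j}$ and put $v_j=\rho^2+1/m_j$. By
\eqref{eq:levelj}, $\rho^2+L/m_j\le2k_j\rho^2$ for $1\le j\le J$. We can
therefore fix $\Lambda\ge\max(2,4PR^2)$ so large that
\begin{equation}\label{eq:threshold}
v_j\le\tau_j,\qquad\PP(\|\bet_j\|_b^2>\tau_j/4)\le M^{-10}\qquad(1\le j\le J).
\end{equation}

From now on we condition on $\hw$, which is independent of the audit data and
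of the sampled cells. Put $\bg=\bw-\hw$, $\Delta=\|\bg\|_2$ and
$a_b=\|\bg\|_b^2$. Then $H^{-1}\sum_ba_b=\Delta^2$ and
$a_b\le4PR^2\le\tau_{J+1}$. We regard the variables $F_j(b)$ as defined for
every cell, whether or not it is sampled.

\emph{Step 3: the noiseless summands.} Fix a cell and drop it from the
notation. Let $f_0=a$ and $f_j=(a-\tau_j)_+$ for $1\le j\le J+1$, so that
$f_{J+1}=0$. Each difference $f_j-f_{j+1}$ lies between $0$ and
$\tau_{j+1}=2\Lambda k_j\rho^2$, and the differences sum to $a$. Thus
\begin{equation}\label{eq:noiseless}
\sum_{j=0}^J\frac{(f_j-f_{j+1})^2}{k_j}\le2\Lambda\rho^2a .
\end{equation}

\emph{Step 4: the effect of noise.} Let $\bet'$ and $\bet''$ be the errors of
$\tw'$ and $\tw''$. They are independent, and
$F_0-a=\langle\bg,\bet'+\bet''\rangle+\langle\bet',\bet''\rangle$. By
\eqref{eq:moments} and \eqref{eq:level0},
\begin{equation}\label{eq:F0}
|\E F_0-a|\le C(\rho\sqrt a+\rho^2),\qquad
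\frac{\E(F_0-a)^2}{k_0}\le\frac{C(av_0+v_0^2)}{k_0}\le C(\rho^2a+\rho^4).
\end{equation}

Now let $1\le j\le J$. Suppose first that $a\le\tau_j/4$. Then $f_j=0$, and
$F_j=0$ unless $\|\bet_j\|^2>\tau_j/4$. The Cauchy--Schwarz inequality,
\eqref{eq:moments} and \eqref{eq:threshold} give
$\E(F_j-f_j)^2\le CM^{-5}$.

Suppose instead that $a>\tau_j/4$. Then $v_j\le4a$ and
$|F_j-f_j|\le2\sqrt a\,\|\bet_j\|+\|\bet_j\|^2$, so
$\E(F_j-f_j)^2\le Cav_j$. By \eqref{eq:levelj},
\[
\sum_{j=1}^J\frac{v_j}{k_j}\le\rho^2+\frac{J\rho^2}{AL}\le3\rho^2 .
\]
Since $JM^{-5}\le\rho^4$, the two cases and \eqref{eq:F0} yield
$\sum_{j=0}^J\E(F_j-f_j)^2/k_j\le C(\rho^2a+\rho^4)$. Combining this with
\eqref{eq:noiseless}, $k_{j+1}=2k_j$ and $F_{J+1}=f_{J+1}=0$, we obtain
\begin{equation}\label{eq:cell}
\sum_{j=0}^J\frac{\E(F_j-F_{j+1})^2}{k_j}\le C(\rho^2a+\rho^4).
\end{equation}

\emph{Step 5: conclusion.} Given all the data, the sampled cells are
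independent and uniform. The conditional mean of $\widehat D$ telescopes to
$\bar F=H^{-1}\sum_bF_0(b)$. Its conditional variance is at most
$H^{-1}\sum_b\sum_j\{F_j(b)-F_{j+1}(b)\}^2/k_j$. By \eqref{eq:cell},
\[
\E(\widehat D-\bar F)^2\le C(\rho^2\Delta^2+\rho^4).
\]
The variables $F_0(b)$ are independent across cells, and $1/H\le C/k_0$. So
\eqref{eq:F0} gives $\operatorname{Var}\bar F\le C(\rho^2\Delta^2+\rho^4)$.
Since $H^{-1}\sum_b\sqrt{a_b}\le\Delta$, it also gives
$|\E\bar F-\Delta^2|\le C(\rho\Delta+\rho^2)$. Hence
\[
\E(\widehat D-\Delta^2)^2\le C(\rho^2\Delta^2+\rho^4).
\]
If $\Delta\le\rho$, use $(\widehat\Delta-\Delta)^2\le|\widehat D-\Delta^2|$. If
$\Delta>\rho$, use
$(\widehat\Delta-\Delta)^2\le(\widehat D-\Delta^2)^2/\Delta^2$. In both cases
$\E(\widehat\Delta-\Delta)^2\le C\rho^2$, which is \eqref{eq:upper}. The claims
about $\widehat r$ follow from Markov's inequality. \qed

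\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first show that there is a finitely supported prior $\nu$ on
$\{\bw\in\W_\xi:\|\bw-\bw_0\|_2\ge c_\beta\rho\}$ with
$\TV(\PP_{\bw_0},\PP_\nu)\le\beta$. It suffices to do this for each of the two
terms of $\rho$, and then to use the prior belonging to the larger term. For
the first term, apply Lemma~\ref{lem:sparse} with $\varepsilon$ small.

For the second term, let $H$ be the smallest power of $2^d$ with
$H\ge(NM)^{1/(4s+1)}$. By (D), Assumption~(A) applies to the cells, so
$\ell_b\le C_0N/H$. Therefore
\[
M+\sum_b\ell_b^2\le CNM/H\le CH^{4s}.
\]
Apply Lemma~\ref{lem:dense} to all cells, with $a=\varepsilon H^{-s}$ and
$\varepsilon\le c_\psi$. The total variation distance is at most
$C\varepsilon^2$, which is at most $\beta$ for small $\varepsilon$. By
\eqref{eq:bumps}, the alternatives lie in $\W_\xi$ and are at distance at least
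$c\,\varepsilon(NM)^{-s/(4s+1)}$ from $\bw_0$.

For $\rho^\circ$, take $H$ to be a power of $2^d$ with
$H\asymp M^{2/(4s+1)}$ if $s\ge1/4$, and $H\asymp M^{1/(4s)}$ if $s<1/4$. In
both cases $H^{-s}\asymp\rho^\circ$ and $M+M^2/H\le CH^{4s}$. By (D),
Assumption~(A) again applies to the cells.

If the sketch is exchangeable, then $\E Q_{nn}^2\le\E Q_{nn}\le M/N$, and
$\E Q_{nn}Q_{n'n'}\le M^2/\{N(N-1)\}$ for $n\ne n'$. Hence
$\E\sum_b\ell_b^2\le M+CM^2/H$, and we let $\mathcal B$ contain all cells. If
the sketch is deterministic, let $\mathcal B=\{b:\ell_b\le2M/H\}$. This set
contains at least half the cells, and
$\sum_{b\in\mathcal B}\ell_b^2\le2M^2/H$. In either case,
Lemma~\ref{lem:dense} with $a=\varepsilon H^{-s}$ gives the required prior,
with $\rho^\circ$ in place of $\rho$.

To prove (i), take $\beta=1/2$ and reject $\bw_0$ when
$\widetilde\Delta>c_{1/2}\rho/2$. The error probabilities of this test under
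$\PP_{\bw_0}$ and $\PP_\nu$ sum to at least $1/2$. So for some $\bw\in\W_\xi$
the estimator is wrong by at least $c_{1/2}\rho/2$ with probability at least
$1/4$.

To prove (ii), let $\mathcal E$ be the event that $\mathcal C$ meets the
support of $\nu$. Coverage gives $\PP_\nu(\mathcal E)\ge1-\alpha$, and hence
$\PP_{\bw_0}(\mathcal E)\ge1-\alpha-\beta$. Also
$\PP_{\bw_0}(\bw_0\in\mathcal C)\ge1-\alpha$. On the intersection of these two
events, the diameter is at least $c_\beta\rho$. The arguments for $\rho^\circ$
are identical. \qed

\section{Proofs of Theorem~\ref{thm:adapt} and Corollary~\ref{cor:bayes}}\label{app:adapt}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
\emph{Necessity.} Apply Theorem~\ref{thm:lower}(ii) at $\bw_0=\bm 0$, with
$\beta<1-2\alpha$. Since $\bm 0\in\W_{\bar\xi}$, adaptation forces
$\rho\lesssim\theta_M(\bar\xi)$, which implies \eqref{eq:iff}. For exchangeable
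or deterministic sketches it forces $\rho^\circ\lesssim\theta_M(\bar\xi)$. This
is equivalent to $\bar\xi\le\max(2\xi,d/2)$.

\emph{Sufficiency.} We have $\log M/\sqrt M=o(\theta_M(\bar\xi))$, so
\eqref{eq:iff} gives $\rho\lesssim\theta_M(\xi')$ for all $\xi'\le\bar\xi$. By
Theorem~\ref{thm:upper}, it remains to construct a fit from $M/2$ training rows
whose error is $O_P(\theta_M(\xi'))$ for each $\xi'\in[\xi,\bar\xi]$. We use
the method of \citet{lepski}.

Let $H_i=2^{id}$, and let $\mathcal P_i$ be the $L_2$ projection onto piecewise
polynomials of degree $\lceil\bar\xi\rceil-1$ on the partition into $H_i$
cells. Let $I$ be the largest index with $H_I\le M^{1/(2s+1)}$. On each cell of
level $I$, compute the local estimate of this degree from
$m=\lfloor cM/H_I\rfloor$ training blocks. For small $c$, these blocks exist by
(A) and use at most $M/2$ rows. Join the local estimates into a function
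$\check{\bw}$.

Let $\bw\in\W_{\xi'}$ and $s'=\xi'/d$. The depth $m$ grows as a power of $M$.
So, by Lemma~\ref{lem:local} and a union bound, with probability tending to
one we have $\check{\bw}=\bw+\be+\bzeta$ with $\|\be\|_2\le CH_I^{-s'}$. Given
the predictors, $\bzeta$ is centered Gaussian with covariance operator at most
$C/(mH_I)\le C/M$ in $L_2$.

Let $i^*\le I$ be the largest index with $H_{i^*}\le M^{1/(2s'+1)}$. The range
of $\mathcal P_i$ has dimension of order $H_i$. Chi-square tail bounds give
$\|\mathcal P_i\bzeta\|_2^2\le CH_i/M$ for all $i^*\le i\le I$, except with
probability $\sum_{i\ge i^*}e^{-H_i}=o(1)$. Taylor's theorem gives
$\|\mathcal P_i\bw-\bw\|_2\le CH_i^{-s'}$. Thus, with probability tending to
one,
\[
\|\mathcal P_i\check{\bw}-\bw\|_2\le C_2\sqrt{H_i/M}\qquad(i^*\le i\le I),
\]
for a constant $C_2$ that does not depend on $\xi'\in[\xi,\bar\xi]$.

Let $\hat\imath$ be the least $i\le I$ such that
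$\|\mathcal P_{i'}\check{\bw}-\mathcal P_i\check{\bw}\|_2\le2C_2\sqrt{H_{i'}/M}$
for all $i<i'\le I$. On the event above, $\hat\imath\le i^*$, and therefore
\[
\|\mathcal P_{\hat\imath}\check{\bw}-\bw\|_2\le3C_2\sqrt{H_{i^*}/M}\le3C_2\,\theta_M(\xi').
\]
Truncating $\mathcal P_{\hat\imath}\check{\bw}$ at $\pm R$ gives the required
fit.
\end{proof}

We also verify the remark in Section~\ref{sec:notation} that $\theta_M(\xi')$
is the right benchmark. The argument is standard, and is related to that of
\citet{pilanci}. Take $H\asymp M^{1/(2s'+1)}$ and $\gamma_b=\pm a$ with
$a=\varepsilon H^{-s'}$. For small $\varepsilon$, all the functions
$g_{\bgamma}\bv$ lie in $\W_\xi\cap\W_{\xi'}$. Changing the sign in cell $b$
gives Kullback--Leibler divergence
$2a^2\E\Gamma_{bb}/\sigma^2\le2a^2\E\ell_b/\sigma^2$. The average over cells is
at most $2a^2M/(\sigma^2H)\le C\varepsilon^2$. Pinsker's inequality and
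Assouad's argument \citep[Section~2.7]{tsybakov} then give a maximal squared
$L_2$ risk of order at least $a^2\asymp\theta_M(\xi')^2$.

\begin{proof}[Proof of Corollary~\ref{cor:bayes}]
The center $\hw$ is a fit, so honesty follows from Theorem~\ref{thm:upper}.
Enlarging a ball does not reduce its posterior mass. Suppose that the ball of
radius $t$ around $\bw$ has posterior mass at least $1-\alpha$. Since $\bw$ is
an admissible center, $r_0\le t+1/M$. The two balls each have mass above
$1/2$, so they intersect, and $\|\hw-\bw\|_2\le2t+1/M$. Contraction at rate
$\varepsilon_M$ lets us take $t=O_P(\varepsilon_M)$. The conclusion follows
from $\widehat r=\|\hw-\bw\|_2+O_P(\rho)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Acharya et~al.(2020)]{acharya}
J.~Acharya, C.~L. Canonne and H.~Tyagi. Inference under information constraints
I: Lower bounds from chi-square contraction. \emph{IEEE Transactions on
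Information Theory}, 66, 2020.

\bibitem[Ahfock et~al.(2021)]{ahfock}
D.~C. Ahfock, W.~J. Astle and S.~Richardson. Statistical properties of
sketching algorithms. \emph{Biometrika}, 108, 2021.

\bibitem[Andoni et~al.(2011)]{andoni}
A.~Andoni, R.~Krauthgamer and K.~Onak. Streaming algorithms via precision
sampling. In \emph{IEEE Symposium on Foundations of Computer Science}, 2011.

\bibitem[Baraud(2004)]{baraud}
Y.~Baraud. Confidence balls in Gaussian regression. \emph{Annals of
Statistics}, 32, 2004.

\bibitem[Bull and Nickl(2013)]{bull}
A.~D. Bull and R.~Nickl. Adaptive confidence sets in $L^2$. \emph{Probability
Theory and Related Fields}, 156, 2013.

\bibitem[Cai and Low(2006)]{cailow}
T.~T. Cai and M.~G. Low. Adaptive confidence balls. \emph{Annals of
Statistics}, 34, 2006.

\bibitem[Diggle and Lophaven(2006)]{diggle}
P.~Diggle and S.~Lophaven. Bayesian geostatistical design. \emph{Scandinavian
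Journal of Statistics}, 33, 2006.

\bibitem[Gelfand et~al.(2003)]{gelfand}
A.~E. Gelfand, H.-J. Kim, C.~F. Sirmans and S.~Banerjee. Spatial modeling with
spatially varying coefficient processes. \emph{Journal of the American
Statistical Association}, 98, 2003.

\bibitem[Geppert et~al.(2017)]{geppert}
L.~N. Geppert, K.~Ickstadt, A.~Munteanu, J.~Quedenfeld and C.~Sohler. Random
projections for Bayesian regression. \emph{Statistics and Computing}, 27, 2017.

\bibitem[Giles(2008)]{giles}
M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations
Research}, 56, 2008.

\bibitem[Guhaniyogi et~al.(2025)]{gbb}
R.~Guhaniyogi, L.~Baracaldo and S.~Banerjee. Bayesian data sketching for
varying coefficient regression models. \emph{Journal of Machine Learning
Research}, 26, 2025. arXiv:2506.00270.

\bibitem[Ingster and Suslina(2003)]{ingster}
Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing
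Under Gaussian Models}. Springer, 2003.

\bibitem[Lepski(1991)]{lepski}
O.~V. Lepski. Asymptotically minimax adaptive estimation I: Upper bounds.
Optimally adaptive estimates. \emph{Theory of Probability and Its
Applications}, 36, 1991.

\bibitem[Lepski et~al.(1999)]{lns}
O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a
regression function. \emph{Probability Theory and Related Fields}, 113, 1999.

\bibitem[Li(1989)]{li}
K.-C. Li. Honest confidence regions for nonparametric regression. \emph{Annals
of Statistics}, 17, 1989.

\bibitem[Liu et~al.(2019)]{liu}
M.~Liu, Z.~Shang and G.~Cheng. Sharp theoretical analysis for nonparametric
testing under random projection. In \emph{Conference on Learning Theory}, 2019.

\bibitem[Lopes et~al.(2018)]{lopes}
M.~E. Lopes, S.~Wang and M.~W. Mahoney. Error estimation for randomized
least-squares algorithms via the bootstrap. In \emph{International Conference
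on Machine Learning}, 2018.

\bibitem[Pilanci and Wainwright(2016)]{pilanci}
M.~Pilanci and M.~J. Wainwright. Iterative Hessian sketch: Fast and accurate
solution approximation for constrained least-squares. \emph{Journal of Machine
Learning Research}, 17, 2016.

\bibitem[Robins and van~der Vaart(2006)]{robins}
J.~Robins and A.~van~der Vaart. Adaptive nonparametric confidence sets.
\emph{Annals of Statistics}, 34, 2006.

\bibitem[Szab\'o et~al.(2015)]{svv}
B.~Szab\'o, A.~W. van~der Vaart and J.~H. van Zanten. Frequentist coverage of
adaptive nonparametric Bayesian credible sets. \emph{Annals of Statistics}, 43,
2015.

\bibitem[Szab\'o et~al.(2023)]{szabo}
B.~Szab\'o, L.~Vuursteen and H.~van Zanten. Optimal high-dimensional and
nonparametric distributed testing under communication constraints. \emph{Annals
of Statistics}, 51, 2023.

\bibitem[Tropp(2012)]{tropp}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices.
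\emph{Foundations of Computational Mathematics}, 12, 2012.

\bibitem[Tsybakov(2009)]{tsybakov}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer,
2009.

\end{thebibliography}
\end{document}
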